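# Finding Hidden Cliques below $k=\sqrt{np/(e(1-p))}$ Takes Polynomially Many Exact Degree Queries, for $n^{-\delta}\le p\le\frac12$

Claude

*Autonomous unpublished manuscript*

This note follows up on "Yet Another Analysis on 'Finding Hidden Cliques in Linear Time' for $k=c\sqrt{np(1-p)}$". There the degree-based algorithm of *Uriel Feige* and *Dorit Ron* is shown to work for certain $p=n^{-o(1)}$ once $c$ is large. We ask how small $c$ can be for *any* algorithm that learns the graph from a limited number of degree computations.

We allow unlimited computation and exact weighted degrees, that is, products of the adjacency matrix with adaptively chosen integer vectors. For a small absolute constant $\delta>0$ and $n^{-\delta}\le p\le\frac12$, we prove that $n^\delta$ products with $n^\delta$-bit weights find a clique vertex with probability only $o(1)$ when $k\le(1-\varepsilon)\sqrt{np/(e(1-p))}$, for any fixed $\varepsilon>0$. The graph is the usual undirected one, and no noise is added to it or to the answers. For $p=\frac12$ the constant is optimal.

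The threshold $\sqrt{n/e}$ comes from "Finding Hidden Cliques of Size $\sqrt{N/e}$ in Nearly Linear Time" by *Deshpande* and *Montanari*, who ask whether it means anything beyond their own algorithm. The closest lower bound we know is in "Average-Case Communication Complexity of Statistical Problems" by *Rashtchian*, *Woodruff*, *Ye* and *Zhu*. They show that detection needs $\tilde\Omega(n/k^4)$ products, which says nothing for $k\ge n^{1/4}$, and they obtain $\tilde\Omega(n/k)$ for finding a bipartite clique. *Chen* and *Grossman* treat directed graphs with $k\le n^{1/4-\varepsilon}$ in a broadcast model. *Celentano*, *Montanari* and *Wu* show that message passing is optimal among first order methods with boundedly many steps.

Several ideas below are borrowed. *Simchowitz*, *El Alaoui* and *Recht* use truncated moments of likelihood ratios against adaptive products with Gaussian matrices. *Gribelyuk*, *Lin*, *Woodruff*, *Yu* and *Zhou* enlarge an integer sketch so that short vectors generate its kernel. *Liebenau* and *Wormald* count graphs with given degrees by a contraction argument on ratios.

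## 1. Preliminaries

Below, $D(\cdot\|\cdot)$ is relative entropy and $I(\cdot\,;\cdot)$ is mutual information.

**Theorem 1.1** (Hoeffding's Inequality). *Let $\mathbf X$ be the sum of $m$ independent variables, or of $m$ draws without replacement, each ranging over an interval of length $b$. Then*
$$\mathbf{Pr}\big[|\mathbf X-\mathbf E[\mathbf X]|\ge t\big]\le2\exp\left(-\frac{2t^2}{mb^2}\right).$$
*Exponential moments for draws without replacement are at most those for draws with replacement.*

**Theorem 1.2** (Pinsker's Inequality). *For probability measures, $\|\mu-\nu\|_1^2\le2D(\mu\|\nu)$.*

**Theorem 1.3** (Shearer's Inequality). *Let $\nu$ be a product measure, and let the random set $\mathbf S$ contain each coordinate with probability at most $\alpha$. Then the marginals of any $\mu$ satisfy $\mathbf E[D(\mu_{\mathbf S}\|\nu_{\mathbf S})]\le\alpha D(\mu\|\nu)$. In particular, if the $\mathbf X_i$ are independent and $\mathbf Y$ takes at most $M$ values, then $\sum_iI(\mathbf X_i;\mathbf Y)\le\ln M$.*

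## 2. The Algorithms

The graph $\mathcal G(n,p,k)$ is $\mathcal G(n,p)$ with a clique added on a uniformly random $k$-set $\mathbf K$. We consider all algorithms of the following form.

```
//Input:  Query access to the 0/1 adjacency matrix A.
//Output: A list of vertices, or a guess whether a clique was planted.

(Query Phase)
for each round do
    Choose integer vectors v, using earlier answers and random coins
    Receive the exact product Av for each of them
(Output Phase)
Output any function of the answers and the coins
```

If $v$ is the indicator of a set, then $\mathbf Av$ lists the degrees of all vertices into that set. The power method and approximate message passing have this form. So does every degree-based removal rule that deletes vertices in batches. The Feige–Ron algorithm itself deletes one vertex at a time, so it exceeds the query budget below.

## 3. The Theorem

**Theorem 3.1.** *There is an absolute constant $\delta>0$ such that the following holds for all fixed $\lambda,\gamma>0$. Let*
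$$n^{-\delta}\le p\le\tfrac12,\qquad 1\le k\le\sqrt{\lambda np/(1-p)}.$$
*Let $\mathbb A$ make at most $n^\delta$ queries, with integer entries of absolute value at most $2^{n^\delta}$. Assume one of the following:*

- *$\lambda<1/e$;*
- *the number of rounds is bounded by a constant.*

*Then:*

*(i) if $\mathbb A$ outputs at most $n^{1-\gamma}/k$ vertices, the probability that any of them lies in $\mathbf K$ is $o(1)$;*

*(ii) $\mathbb A$ cannot distinguish $\mathcal G(n,p,k)$ from $\mathcal G(n,p)$ with both error probabilities $o(1)$.*

For $p=\frac12$ and $k\ge(1+\varepsilon)\sqrt{n/e}$, Deshpande and Montanari recover $\mathbf K$ with probability $1-o(1)$. They run boundedly many message passing steps with polynomial updates, then $O(\log n)$ power iterations and a degree count. By induction each message $i\to j$ is a bounded sum of terms $f(i)g(j)$ and $f(i)\mathbf A_{ij}g(j)$, so one step costs $O(1)$ products. Thus at $\sqrt{n/e}$ the query complexity jumps from $O(\log n)$ to at least $n^\delta$.

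For smaller $p$ we do not prove a matching upper bound, although the degrees alone reveal $\mathbf K$ once $k\ge C\sqrt{np\ln n}$ for a large constant $C$.

The theorem bounds queries and not running time, and our $\delta$ is very small. For $p=\frac12$, about $\sqrt n$ queries suffice to pass the threshold by guessing a clique vertex, as *Alon*, *Krivelevich* and *Sudakov* do. See "Improved Polynomial-Time Algorithms for Detecting and Recovering Planted $\Theta(\sqrt n)$-Cliques" by *Kunisky* and *Mao* for fast versions.

## 4. Proofs

Exact answers carry arithmetic information, such as parities, and every edge enters two of them. We first enlarge the answers so that they are described by a lattice, with an associated projection $P$. The main step, Theorem 4.12, shows that the log-probability of the enlarged answers has almost the second differences it would have for a Gaussian matrix observed through $P$. From this we deduce that the clique stays hidden.

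**Definition 4.1.** We use these conventions.

- The coins are fixed, and $\mathbb A$ is defined on all integer answers. We add a first round that asks the all-ones vector.
- $\beta:=\sqrt{(1-p)/p}\ge1$, $s:=\lceil n^{3\delta}\rceil$ and $L:=\lceil n^{1/100000}\rceil$.
- $N$ denotes $n^{a\delta}$ for an absolute constant $a$ that may grow from line to line. It absorbs $s$, $1/p$, $\ln n$ and constant factors. We take $\delta$ so small that always $N\le L^{1/10}$.
- Constants in $O(\cdot)$ may depend on fixed parameters. *Overwhelming* probability means $1-n^{-\omega(1)}$.
- A *Bernoulli* vector or matrix has independent $B(1,p)$ entries. Absolute values and inequalities for vectors and matrices are entrywise.
- After a given round, $V_j$ is the vector of $j$-th entries of the queries so far. A *relation* is a nonzero $c\in\{0,\pm1\}^n$ with at most $s$ nonzero entries and $\sum_jc_jV_j=0$.

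Any $s$ vertices support a relation, because their subset sums take at most $(2s2^{n^\delta}+1)^{n^\delta+1}<2^s$ values.

**Lemma 4.2.** *The queries determine a partition of $[n]$ into a set $Q$ with $|Q|\le2n^{0.4}$ and at most $\log_2n$ classes of size at least $n^{0.4}$, with the following property. If $C$ is a class, $j\in C$, $j\notin X$ and $|X|\le|C|/(4s)$, then some relation supported in $C\setminus X$ has $c_j=1$.*

Proof: Let $Y$ be the set of unassigned vertices, and suppose $|Y|>2n^{0.4}$. Starting from $Y$, repeatedly delete a vertex $j$ if some set $X_j\not\ni j$ of size at most $|Y|/(4s)$ meets every relation through $j$ in the current set.

Suppose more than half of $Y$ is deleted. Scan the deleted vertices in order, and pick each one that lies in no $X_j$ of an earlier pick. This gives at least $s$ picks, which support a relation. That relation contradicts the deletion of its earliest vertex.

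So at least half of $Y$ remains. Make it a class and repeat. □

**Definition 4.3.** Put $U:=[n]\setminus Q$.

- $\Lambda_C\subseteq\mathbb Z^C$ is generated by the relations supported in $C$, and $\Lambda:=\bigoplus_C\Lambda_C$. The sign $\equiv$ means congruence modulo $\Lambda$.
- $P$ is the orthogonal projection onto $\Lambda^\perp\subseteq\mathbb R^U$, and $J$ averages over each class. Both vanish on $\mathbb R^Q$. Relations have zero sum, so $\|Jx\|\le\|Px\|$ for all $x$.
- A *character* of $C$ is a vector $\phi\in(\mathbb R/\mathbb Z)^C$ that annihilates $\Lambda_C$. Here $|\phi_j|$ is the distance to $0$.
- A *block* is a pair $\{R,C\}$ of classes, possibly equal. Its *data* are the cosets of the vectors $\mathbf A_{a,C}$ for $a\in R$ and $\mathbf A_{b,R}$ for $b\in C$.
- The *view* consists of the queries, the rows of $\mathbf A$ indexed by $Q$, and the data of all blocks.

A symmetric integer matrix *fits* a view if it has these rows and data. It then gives the same answers, so by induction over the rounds it produces that view. Hence the probability of a view equals the probability of fitting it with the queries held fixed.

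**Lemma 4.4.** *Every class $C$ has these properties.*

*(1) There are $D\subseteq C$ with $|D|<s$ and a linear map $\rho$ fixing $\mathbb R^D$, such that $e_j\equiv\rho e_j\in\{0,\pm1\}^D$ for all $j\in C$. In particular $\{0,1\}^C$ meets at most $e^N$ cosets.*

*(2) If $\phi$ is a character or a vector of $\Lambda_C^\perp$, then at least $|C|/(4s)$ coordinates satisfy $|\phi_l|\ge\|\phi\|_\infty/s$. Moreover $|P|\le NJ$. A character with $\|\phi\|_\infty<1/s$ lifts to a vector of $\Lambda_C^\perp$ with the same absolute values.*

*(3) For $a\in C$ we can write $(I-P)e_a=\sum_c\alpha_cc$, where $c\in\Lambda_C$, $\|c\|_1\le N$ and $\sum_c|\alpha_c||c|\le N(I+J)e_a$.*

Proof: (1) Take a maximal set $D$ that supports no relation.

(2) Let $|\phi_j|$ be largest. If the first claim failed, Lemma 4.2 would give a relation through $j$ on whose other vertices $|\phi_l|<|\phi_j|/s$. Then $\phi$ could not annihilate it. Taking $\phi=Pe_j$ gives $P_{jj}\le4s^3/|C|$, and so $|P|\le NJ$. For the last claim, the smallest real lift of $\phi$ pairs with each relation to an integer of absolute value below $1$.

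(3) Put $z:=(I-P)e_a$. It lies in the real span of $\Lambda_C$, and $|z|\le N(I+J)e_a$. Write
$$z=\sum_jz_j(e_j-\rho e_j)+\rho z.$$
The vector $\rho z$ is a real combination of at most $s$ images of relations. Each image lies in $\Lambda_C\cap\mathbb Z^D$ and has $\ell_1$-norm at most $s^2$. Rounding the coefficients at random writes $\rho z$ as an average of vectors in $\Lambda_C\cap\mathbb Z^D$ of $\ell_1$-norm at most $N$.

The resulting expansion of $z$ has total weight at most $N$. It is as required except on the coordinates in $D$.

For $l\in D$, Lemma 4.2 gives $\lfloor|C|/(4s^2)\rfloor$ relations with $c_l=1$ whose supports are otherwise disjoint. Let $\mathbf c^l$ be a random one of them. It uses each other vertex with probability at most $N/|C|$. Replace every term $c$ of the expansion by $c-\sum_{l\in D}c_l\mathbf c^l$, add $\sum_{l\in D}z_l\mathbf c^l$ to restore the sum, and take expectations. □

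Let $S$ be an $m$-subset of a class $C$. Write $\nu_S(z)$ for the probability that a Bernoulli vector on $S$ is congruent to $z$. Call $S$ *flat*, and $z\in\{0,1\}^S$ *balanced*, if respectively
$$\sum_{l\in S}|\phi_l|^2\ge\frac{m\|\phi\|_\infty^2}{128s^5}\ \text{ for all characters }\phi,\qquad\Big|\sum_{l\in S}\phi_l(z_l-p)\Big|\le m^{0.6}\|\phi\|_\infty\ \text{ for all }\phi\in\Lambda_C^\perp.$$
By scaling, the first inequality then also holds on $\Lambda_C^\perp$.

**Lemma 4.5.** *Let $L^6\le m\le n^{0.2}$.*

*(1) A uniformly random $S$ is flat with overwhelming probability.*

*(2) If $z^*\in\{0,1\}^C$ and $\|P(z^*-p1_C)\|_\infty\le m^{-1/2}$, then the restriction of $z^*$ to a random $S$ is balanced with overwhelming probability. So is a Bernoulli vector on any $S$.*

*(3) If $S$ is flat and $z$ is balanced, then $\nu_S(z\pm e_j)=(1+O(m^{-1/3}))\,\nu_S(z)$ for every $j\in C$.*

Proof: (1) By lifting and scaling, it suffices to treat characters with $\|\phi\|_\infty\ge1/(2s)$. A character is determined by its values on $D$ through $\rho$. So these characters have a $1/(4s^2)$-net of size at most $(4s^3)^s$.

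By Lemma 4.4(2) and Theorem 1.1, with overwhelming probability each net point has at least $m/(8s)$ coordinates in $S$ of size at least $1/(2s^2)$. Flatness follows.

(2) In both cases the mean of the sum is at most $m^{1/2}\|\phi\|_\infty$ in absolute value. Write $\phi_l=\langle\rho e_l,\phi\rangle$ and apply Theorem 1.1 to each coordinate in $D$. With overwhelming probability the deviation is at most $N\sqrt m\,\|\phi\|_\infty$, for all $\phi$ at once.

(3) Consider the convex function $\sum_{l\in S}\big(\ln(1-p+pe^{\theta_l})-\theta_lz_l\big)$ of $\theta\in\Lambda_C^\perp$. It vanishes at $0$. For $\|\theta\|_\infty\le1$ it is at least $m\|\theta\|_\infty^2/N-m^{0.6}\|\theta\|_\infty$. So it has a minimizer with $\|\theta\|_\infty\le Nm^{-0.4}$.

Let $\mathbf Z$ be the Bernoulli vector on $S$ tilted by $e^{\langle\theta,\cdot\rangle}$. Then $\mathbf E[\mathbf Z]-z$ is orthogonal to $\Lambda_C^\perp$. The tilt is constant on cosets and changes the ratio in (3) by $e^{\pm\theta_j}$, so it suffices to treat $\mathbf Z$. Fourier inversion over the characters, with Haar probability measure, gives
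$$\mathbf{Pr}[\mathbf Z\equiv z+ue_j]=\int\chi(\phi)e^{-2\pi iu\phi_j}\,d\phi,\qquad\chi(\phi):=\mathbf E\big[e^{2\pi i\langle\phi,\mathbf Z-z\rangle}\big].$$

Some coset has probability at least $e^{-N}$, so $\int|\chi|\ge e^{-N}$. Also $|\chi(\phi)|\le\exp(-p\sum_S|\phi_l|^2)$. Hence the region $\sum_S|\phi_l|^2>m^{0.1}$ carries an $n^{-\omega(1)}$ share of $\int|\chi|$.

Elsewhere flatness gives $\|\phi\|_\infty\le Nm^{-0.45}$, so $\phi$ lifts to $\Lambda_C^\perp$. The linear term of $\ln\chi$ then vanishes and the quadratic term is real. Thus $|\arg\chi|=O(\sum_S|\phi_l|^3)\le Nm^{-0.35}$.

So for each $u\in\{0,\pm1\}$ the probability is $(1+O(m^{-1/3}))\int|\chi|$. □

**Definition 4.6.** A view is *good* if:

- (G1) $\|P(\mathbf A_a-p1)\|_\infty\le n^{-0.02}$ for every row $a\in U$;
- (G2) the data of every block $\{R,C\}$ have probability at least $\exp(-n^{0.01}(|R|+|C|))$ under $\mathcal G(n,p)$.

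Both conditions depend only on the view. For a constant $\vartheta$, a set $K$ with indicator $x$ is *$\vartheta$-quiet* if the view is good, $K\cap Q=\emptyset$, and $\beta^2\|Px\|^2\le\vartheta$. The last condition implies
$$\sum_C\frac{|K\cap C|^2}{|C|}=\|Jx\|^2\le\vartheta.\tag{1}$$

**Theorem 4.7.** *After any given round, the probability that $\mathbf K$ satisfies (1) and the view is not good is $n^{-\omega(1)}$.*

Proof: Condition on $\mathbf K=K$.

For (G2), there are at most $e^{hN}$ choices of two sets with $|R|+|C|=h$, their vectors $V_j$, and their data. Under (1), planting multiplies the probability of given data by at most $p^{-\vartheta h}$. So a union bound gives $\sum_{h\ge n^{0.4}}e^{hN-hn^{0.01}}$.

For (G1), put $m:=\lceil n^{0.1}\rceil$. Consider a vertex $a$, an $m$-set $S\not\ni a$, and vectors $V_l$ for $l\in S^+:=S\cup\{a\}$. Call this choice *masking* if a Bernoulli vector $\mathbf Z$ on $S^+$ satisfies
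$$\mathbf{Pr}\Big[\ \big|\mathbf E\big[\mathbf Z_a\,\big|\,\textstyle\sum_l\mathbf Z_lV_l\big]-p\big|>n^{-0.03}\Big]\le n^{-2}.$$

In any view, every $a\in U$ has a masking choice: take a flat $S$ in its class. Indeed, the odds of $\mathbf Z_a$ given the coset of $\mathbf Z$ are $(1+O(m^{-1/3}))\frac p{1-p}$ whenever $\mathbf Z_S$ is balanced. The coset determines $\sum_l\mathbf Z_lV_l$, so the claim follows from Markov's inequality.

Fix a masking choice together with the answers of the rows in $S^+$. There are at most $e^{mN}$ possibilities. Let $Y:=[n]\setminus(K\cup S^+)$. Condition on all entries not between $S^+$ and $Y$, and on the sums $\sum_{l\in S^+}\mathbf A_{lj}V_l$ for $j\in Y$. From these we can simulate $\mathbb A$ and compute a projection $P$. It is the true one whenever the real run agrees with what we fixed.

The bits $\mathbf A_{aj}$, $j\in Y$, remain independent. Except with probability $e^{-n^{0.2}}$, at most $n^{0.2}$ of their conditional means differ from $p$ by more than $n^{-0.03}$. Since $|P|\le NJ$, Theorem 1.1 gives
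$$\Big|\sum_{j\in Y}P_{bj}(\mathbf A_{aj}-p)\Big|\le Nn^{-0.03}\quad\text{for all }b,$$
except with probability $e^{-n^{0.3}}$. By (1), the columns outside $Y$ add at most $Nn^{-0.2}$. A union bound over the $e^{mN}$ possibilities finishes the proof. □

We next build a small random structure that can absorb a change in one entry. Let $f=ab$ with $a\in R$ and $b\in C$, allowing $a=b$. Put $\Delta_f:=e_ae_b^T+e_be_a^T$. Let $W$ be a set with $O(\sqrt{|C'|})$ vertices in each class $C'$, and let $L^6\le m\le\lceil n^{0.01}\rceil$.

A *frame* consists of independent uniformly random chains $S\subset G\subset R$ and $S'\subset G'\subset C$, with $|S|=|S'|=m$ and $|G|=|G'|=m^6$. It is *valid* if $G$, $G'$ and $W\cup\{a,b\}$ are disjoint. This has probability $1-O(n^{-0.14})$.

A *filling* $X=(z,z',B)$ gives $0/1$ values to the pairs between $b$ and $S$, between $a$ and $S'$, and between $G$ and $G'$, respectively. Regard it as a symmetric matrix. Its *type* $[X]$ lists the cosets of $z$, of $z'$, and of its rows indexed by $G\cup G'$. Put $[f]:=(e_a,e_b,0)$.

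The type determines the contribution of $X$ to the block data, and $[f]$ contributes the same as $\Delta_f$. Let $\nu$ be the law of the type of a Bernoulli filling.

**Lemma 4.8.** *Consider a random frame and a random filling. Suppose that $z,z'$ are balanced with probability $1-O(1/m)$, and that $B$ is Bernoulli given a valid frame and $z,z'$. Then with probability $1-O(m^{-1/3})$,*
$$\nu([X]\pm[f])=(1+O(m^{-1/3}))\,\nu([X]).$$

Proof: We may assume that the frame is valid, that $S,S'$ are flat, and that $z,z'$ are balanced. By Lemma 4.5(3) there are $\tau\in\{0,\pm1\}^S$ and $\tau'\in\{0,\pm1\}^{S'}$ with $\tau\equiv e_a$ and $\tau'\equiv e_b$.

Let $u\in\{0,\pm1\}$. A filling $(z+\xi,z'+\xi',B')$ has type $[X]+u[f]$ exactly when:

- $\xi\equiv ue_a$ and $\xi'\equiv ue_b$;
- each column $j$ of $B'-B$ is congruent to $-\xi'_je_a$, and each row $i$ to $-\xi_ie_b$.

Given the first condition, the second says that $B'$ has the same row and column cosets as $B+\Xi$, where
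$$\Xi=-u\,\xi\xi'^T\quad(u=\pm1),\qquad\Xi=-\tau\xi'^T-\xi\tau'^T\quad(u=0).$$
Let $\mu$ be the law of the row and column cosets of a Bernoulli $G\times G'$ matrix. We obtain
$$\nu([X]+u[f])=\nu_S(z+ue_a)\,\nu_{S'}(z'+ue_b)\,\mathbf E_\Xi[\mu(B+\Xi)].\tag{2}$$
Here $\Xi$ is supported on $S\times S'$, satisfies $|\Xi|\le2$, and has a law that does not depend on $B$.

For a position $g\in G\times G'$, let $d_g$ be the $\ell_1$ distance between $\mu$ and its translate by a unit entry at $g$. It is at most the distance between the laws of the cosets given $B_g=1$ and given $B_g=0$. By Theorem 1.2, $d_g^2\le N\cdot I(B_g;\text{cosets})$.

The cosets take at most $e^{m^6N}$ values, so by Theorem 1.3 the average of $d_g$ is at most $N/m^3$. Averaging over $B$, $S$ and $S'$,
$$\mathbf E\left|\frac{\mathbf E_\Xi[\mu(B+\Xi)]}{\mu(B)}-1\right|\le2\,\mathbf E\sum_{g\in S\times S'}d_g\le\frac Nm.$$
Now apply Markov's inequality and Lemma 4.5(3) to (2). □

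**Definition 4.9.** Fix a good view. From now on a *pair* is an unordered pair of vertices of $U$, possibly a loop.

- An *ensemble* $\sigma$ is a family of independent integer variables $\mathbf X_f$, one for each pair.
- $q(\sigma)$ is the probability that $\sum_f\mathbf X_f\Delta_f$ has the data of the view. It is a product over blocks.
- A pair is *free* if it is not a loop and $\mathbf X_f\sim B(1,p)$.
- $\sigma$ has *level $i$* if two conditions hold. First, each $\mathbf X_f$ ranges over an interval of length at most $i$ inside $[-iL,iL]$. Second, there is a set $W$ with $|W\cap C|\le i\sqrt{|C|}$ for all $C$, such that each pair not inside $W$ is free or is a loop with value $0$.
- $\sigma+\mathbf Yf$ is obtained by adding an independent $\mathbf Y$ to $\mathbf X_f$. For a function $\psi$, put $\partial_f\psi(\sigma):=\psi(\sigma+f)-\psi(\sigma)$.

**Theorem 4.10.** *If $\sigma$ has bounded level, then $q(\sigma)>0$. For every pair $f$ and fixed $r$,*
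$$|\partial_f^rq(\sigma)|=O(L^{-2r})\,q(\sigma).$$

Proof: *Step 1.* Let $f=ab$ lie in the block $\{R,C\}$. Assume that the variables inside $W$ are constants. Assume also that the factor of $q(\sigma)$ for this block is at least $\exp(-2n^{0.01}(|R|+|C|))$. We claim that
$$q(\sigma\pm f)\ge(1-O(n^{-1/300}))\,q(\sigma).\tag{3}$$

Draw the matrix from $\sigma$, conditioned on having the given data. Independently draw a frame with $m=\lceil n^{0.01}\rceil$, and let $X$ be the filling that the matrix induces. For a valid frame, summing over the types and the entries outside the filling gives
$$\frac{q(\sigma\pm f)}{q(\sigma)}\ge\mathbf E\left[\frac{\nu([X]\mp[f])}{\nu([X])}\right].$$

Rows $a$ and $b$ satisfy (G1). Setting their entries in $W$ to zero changes their projections by at most $NLn^{-0.2}$ in each coordinate. So $z,z'$ are balanced with probability $1-O(1/m)$, by Lemma 4.5(2).

The conditioned law of the block has relative entropy at most $2n^{0.01}(|R|+|C|)$ with respect to the unconditioned one. By the chain rule, this remains true on average once the entries at $a$ and $b$ are given. Each pair lies between $G$ and $G'$ with probability at most $2m^{12}/(|R||C|)$.

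By Theorems 1.3 and 1.2, the law of $B$ given the frame and $z,z'$ is therefore within $O(n^{-0.13})$ of Bernoulli on average. Lemma 4.8 now gives (3).

*Step 2.* Fix $W$. By (G2) and averaging, some $0/1$ assignment to the pairs inside $W$ makes every block factor at least $\exp(-n^{0.01}(|R|+|C|))$.

Any assignment of bounded level is reached from it by $O(L(|R|+|C|))$ unit steps in each block. By induction each step loses a factor of at most $2$, so the hypothesis of Step 1 holds throughout.

Averaging over assignments proves positivity and (3) at every bounded level. Using both signs, a unit step changes $q$ by a factor $1+O(n^{-1/300})$.

*Step 3.* Apply Lemma 4.8 to Bernoulli fillings with $m=L^6$. On average over valid frames, $\nu$ is within $O(L^{-2})$ in $\ell_1$ of its translate by $[f]$. By Markov's inequality, we can choose $r$ valid frames that have this property and use disjoint pairs.

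Write $q$ as the convolution of their $r$ type laws with the law of all remaining entries. Move one difference $\partial_f$ onto each type law. The remaining factor is evaluated only at ensembles within $O(L^{72})$ unit steps of each other. Since $L^{72}n^{-1/300}=o(1)$, Step 2 shows that all those values are $O(q(\sigma))$. □

Put $\varphi:=\ln q$ and $H_\sigma(f,g):=\partial_f\partial_g\varphi(\sigma)$. Let $\bar H_i(f,g)$ be the supremum of $|H_\sigma(f,g)|$ over ensembles of level $i$.

**Lemma 4.11.** *For each $i$ there is $i'$ such that the following hold for $\sigma$ of level $i$, with $\epsilon(f,g):=\bar H_{i'}(f,g)/L+n^{-10}$.*

*(1) $H_{\sigma+f'}(f,g)=H_\sigma(f,g)+O(\epsilon(f,g))$ for every pair $f'$.*

*(2) For independent integer variables $\mathbf Y,\mathbf Y'$ in $[0,i+1]$,*
$$\varphi(\sigma+\mathbf Yf+\mathbf Y'g)-\varphi(\sigma+\mathbf Yf)-\varphi(\sigma+\mathbf Y'g)+\varphi(\sigma)=\mathbf E[\mathbf Y]\,\mathbf E[\mathbf Y']\,H_\sigma(f,g)+O(\epsilon(f,g)).$$

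Proof: (1) Take $r=10^6$. By Theorem 4.10, the polynomial that interpolates $q(\sigma+xf')/q(\sigma)$ at $x=0,\dots,r$ has the form $1+\sum_{j=1}^rO(L^{-2j})\binom xj$. Its logarithm is analytic and bounded on a complex disc of radius $\Omega(L^2)$. Cauchy's estimate gives $\partial_{f'}^r\varphi=O(L^{-2r})$ at every bounded level.

By Newton's formula, on $\{0,\dots,rL\}$ the function $x\mapsto H_{\sigma+xf'}(f,g)$ is within $O(L^{-r})=O(n^{-10})$ of a polynomial of degree below $r$. Interpolating that polynomial at the multiples of $L$ shows that its derivative on $[0,1]$ is $O(\epsilon)$.

(2) For constant $\mathbf Y,\mathbf Y'$, this follows from (1) by telescoping. So in general the left side equals
$$\ln\tilde{\mathbf E}\big[\exp(\mathbf Y\mathbf Y'H_\sigma(f,g)+O(\epsilon))\big].$$
Under $\tilde{\mathbf E}$ the two variables are independent, with laws reweighted by $q(\sigma+xf)$ and $q(\sigma+xg)$. These weights are constant up to factors $1+O(L^{-2})$, and $H_\sigma=O(L^{-2})$. Expanding proves the claim. □

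For a symmetric matrix $X$, and pairs $f=ab$ and $g$, define
$$\mathcal P(X):=XP+PX-PXP,\qquad\mathcal J(X):=XJ+JX+JXJ,$$
$$\pi(f,g):=\mathcal P(\Delta_g)_{ab},\qquad w(f,g):=\mathcal J(\Delta_g)_{ab}.$$
We have $|\mathcal P(X)|\le N\mathcal J(|X|)$, and $\mathcal J(\mathcal J(X))\le7\mathcal J(X)$ for $X\ge0$. If $f,g$ lie in different blocks, then $H$, $\pi$ and $w$ all vanish. Within the block $\{R,C\}$ we have $w\ge1/(|R||C|)$.

**Theorem 4.12.** *If $\sigma$ has bounded level, then $|H_\sigma(f,g)|\le Nw(f,g)$. Moreover*
$$\big|p(1-p)H_\sigma(f,g)+\pi(f,g)\big|\le\frac NL\,w(f,g),$$
*unless $f,g$ are disjoint and some non-free pair joins an end of $f$ to an end of $g$.*

Proof: Fix $g$ in the block $\{R,C\}$, and let $\sigma$ have level $i$. Regard $H=H_\sigma(\cdot,g)$ and $\epsilon=\epsilon(\cdot,g)$ as symmetric matrices on this block, with $i'$ large enough in terms of $i$. We estimate the two parts of
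$$H=(I-P)H(I-P)+\mathcal P(H).$$

*The first part.* For $c\in\Lambda_R$ and $c'\in\Lambda_C$, every row of $\sum_{a,b}c_ac'_b\Delta_{ab}$ lies in $\Lambda$. Adding this matrix therefore leaves $\partial_g\varphi$ unchanged.

If $\|c\|_1,\|c'\|_1\le N$, add it in unit steps and apply Lemma 4.11(1). This gives $|c^THc'|\le N\,|c|^T\epsilon\,|c'|$. By Lemma 4.4(3),
$$|(I-P)H(I-P)|\le N(I+J)\epsilon(I+J)=N(\epsilon+\mathcal J(\epsilon)).\tag{4}$$

*The second part.* Let $\mathbf M:=\sum_f\mathbf X_f\Delta_f$. Let $Z$ be the mean of $\mathbf M$ given that $\mathbf M+\Delta_g$ has the data, minus its mean given that $\mathbf M$ has the data. The data of a matrix determine its product with $P$. So $(Z+\Delta_g)P=0$, and hence $\mathcal P(Z)=-\mathcal P(\Delta_g)$.

We claim that the conditional mean of $\mathbf X_f$ changes by $\mathbf{Var}[\mathbf X_f]H_f+O(\epsilon_f)$. This is trivial if $\mathbf X_f$ is constant. Otherwise write $\mathbf X_f=x_0+\mathbf Y$ with $\mathbf Y\in[0,i]$. Let $\sigma'$ have the constant $x_0$ at $f$, and let $\mathbf Y^*$ be the size-biased version of $\mathbf Y$. The conditional mean of $\mathbf Y$ is
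$$\mathbf E[\mathbf Y]\cdot\frac{q(\sigma'+\mathbf Y^*f)}{q(\sigma'+\mathbf Yf)}=\mathbf E[\mathbf Y]\,(1+O(L^{-2})).$$
By Lemma 4.11(2), adding $g$ changes its logarithm by $(\mathbf E[\mathbf Y^*]-\mathbf E[\mathbf Y])H_{\sigma'}(f,g)+O(\epsilon_f)$. The same lemma, applied to $\mathbf Y+1$ and $\mathbf Y$, gives $H_{\sigma'}(f,g)=H_f+O(\epsilon_f)$. The claim follows because $\mathbf E[\mathbf Y](\mathbf E[\mathbf Y^*]-\mathbf E[\mathbf Y])=\mathbf{Var}[\mathbf Y]$.

Free pairs have variance $p(1-p)$. Let $\Phi$ be the set of non-free pairs, and let $h_i$ be the maximum of $\bar H_i(f,g)/w(f,g)$ over the block. Combining the claim with (4),
$$\big|p(1-p)H_f+\pi(f,g)\big|\le\frac{N(h_{i'}+1)}L\,w(f,g)+N\sum_{f'\in\Phi}w(f,f')\,\bar H_{i'}(f',g).\tag{5}$$

*The non-free pairs.* Each vertex is joined by $\Phi$ to an $O(n^{-0.2})$ fraction of each class. So $\sum_{f'\in\Phi}w(f,f')=O(n^{-0.2})$. For pairs oriented from $R$ to $C$,
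$$w(ab,a'b')=\frac{1_{a=a'}}{|C|}+\frac{1_{b=b'}}{|R|}+\frac1{|R||C|},$$
where both orientations of $a'b'$ are summed if $R=C$. Multiplying out gives
$$\sum_{f'\in\Phi}w(f,f')\,w(f',g)=O(n^{-0.2})\,w(f,g)+O\Big(\frac1{|R||C|}\Big).\tag{6}$$
The last term is present only if a non-free pair joins an end of $f$ to an end of $g$. If $f$ meets $g$, that term is $O(n^{-0.4})w(f,g)$.

*The contraction.* Let $h'_i$ be defined like $h_i$, but over the pairs $f$ that meet $g$. By (5) and (6),
$$h'_i\le N+\frac NL\,h_{i'}.$$
For general $f$, split the sum in (5) according to whether $f'$ meets $g$. If it does not, then $w(f',g)\le2w(f,g)$. This gives
$$h_i\le N+Nh'_{i'}+\frac NL\,h_{i'}.$$

Together these yield $h_i\le N+\frac NLh_{i''}$ for some bounded $i''$. At every bounded level $h\le n^2$, so an absolute number of iterations gives $h_i\le N$. Substituting this into (5) and using (6) proves the second assertion. □

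For a loopless multigraph $F$ on $[n]$, let $\mathbf A^F$ be the symmetric matrix with zero diagonal and the following independent entries. A pair of multiplicity $0$ has law $B(1,p)$. A pair of multiplicity $j\ge1$ has law $1+B(j-1,1-p)$. Each copy of an edge thus raises the mean by $1-p$.

For a view, put
$$\ell(F):=\frac{\mathbf{Pr}[\mathbf A^F\text{ fits}]}{\mathbf{Pr}[\mathbf A^\emptyset\text{ fits}]}.$$
A vertex set $K$ stands for the clique on it, so $\ell(K)$ is the likelihood ratio for planting $K$. Write $\mathbf E_0$ for expectation over the view under $\mathcal G(n,p)$. A matrix fits at most one view of a given round, so every fixed $F$ satisfies
$$\mathbf E_0[\ell(F)]\le1.\tag{7}$$

**Theorem 4.13.** *Fix a view and constants $\vartheta,d$.*

*(1) If $K_1,\dots,K_d$ are $\vartheta$-quiet, then*
$$\prod_i\ell(K_i)\le\ell(K_1+\dots+K_d)\,\exp\Big(1+(\vartheta+1)\sum_{i<j}|K_i\cap K_j|\Big).$$

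*(2) Let $K$ be $\vartheta$-quiet. Let $T\subseteq K$ consist of $t=\lceil\ln^2n\rceil$ vertices from classes of size at least $n^{0.55}$. Let $F_T$ consist of the edges of $K$ that meet $T$. Then*
$$\frac{\ell(K)^2}{\ell(K\setminus T)}\le\ell(K+F_T)\,e^{(\vartheta+o(1))t}.$$

Proof: All multigraphs here avoid $Q$. By (1) they define ensembles of bounded level, and $\ell$ is proportional to $q$. Call $(f,g)$ *exceptional* for $F$ if $f=g$, or if $f,g$ are disjoint and joined by an edge of $F$. We claim that
$$\ln\frac{\ell(F+f+g)\,\ell(F)}{\ell(F+f)\,\ell(F+g)}\ge-\beta^2\pi(f,g)-\eta\,w(f,g),\tag{8}$$
with $\eta=N$ for exceptional $(f,g)$ and $\eta=N/L$ otherwise.

Both sides vanish for pairs in different blocks. Within a block there are three cases.

- If $f\ne g$, let $\sigma$ be the ensemble of $F$ with value $0$ at $f$ and $g$. Four applications of Lemma 4.11(2) show that the left side is $(1-p)^2H_\sigma(f,g)+O(\epsilon)$.
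- If $f=g$ is already an edge of $F$, the same lemma applies directly to the ensemble of $F$.
- If $f=g$ is not an edge of $F$, let $\sigma$ have value $0$ at $f$. Apply Jensen's inequality to $\ln\ell(F)$ and $\ln\ell(F+2f)$. It shows that the left side is at least $(1-p)H_\sigma(f,f)$.

In each case Theorem 4.12 gives (8).

Now sum (8) over the edges $f$ of $F'$ and $g$ of $F''$, adding the edges one at a time. Let $X',X''$ be the adjacency matrices of $F',F''$. Then
$$\ln\frac{\ell(F+F')\,\ell(F+F'')}{\ell(F+F'+F'')\,\ell(F)}\le\frac{\beta^2}2\langle X',\mathcal P(X'')\rangle+\frac NL\langle X',\mathcal J(X'')\rangle+N\!\!\sum_{\text{exceptional}}\!\!w(f,g),\tag{9}$$
where exceptional refers to $F+F'+F''$.

(1) Apply (9) with $F=\emptyset$, $F'=K_1+\dots+K_{j-1}$ and $F''=K_j$, and sum over $j$. Put $\Omega:=\sum_{i<j}|K_i\cap K_j|$. For two of the cliques, with indicators $x,y$,
$$\frac{\beta^2}2\langle xx^T,\mathcal P(yy^T)\rangle=\beta^2\langle x,y\rangle\langle Px,Py\rangle-\frac{\beta^2}2\langle Px,Py\rangle^2\le\vartheta\langle x,y\rangle.$$
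Likewise $\langle xx^T,\mathcal J(yy^T)\rangle=O(1+\Omega)$. By (1), removing the diagonals of $xx^T$ and $yy^T$ changes the first expression by at most $Nn^{-0.2}(1+\Omega)$.

Call a vertex *shared* if it lies in two of the cliques. There are at most $\Omega$ shared vertices.

If $f=g$, both ends are shared and $w(f,f)=O(1/|R|+1/|C|)$. These terms have total weight at most $Nn^{-0.2}\Omega$.

If $f,g$ are disjoint and joined by an edge, then one end of that edge is shared. A given vertex of $R$ occurs in $O(|C|\sqrt{|R|})$ choices of $(f,g)$ in the block $\{R,C\}$, each of weight at most $2/(|R||C|)$. So these terms also have total weight at most $Nn^{-0.2}\Omega$.

The right sides of (9) therefore sum to at most $\vartheta\Omega+o(1+\Omega)$.

(2) Apply (9) with $F=K\setminus T$ and $F'=F''=F_T$. Let $X$ be the adjacency matrix of $F_T$, and $x$ the indicator of $K$. The rows of $X$ are $x-e_a$ for $a\in T$, and $1_T$ for the other vertices of $K$. Since $|K|=O(\sqrt n)$,
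$$\beta^2\|XP\|_F^2\le t\,(\sqrt\vartheta+Nn^{-0.2})^2+|K|\,Nn^{-0.55}=(\vartheta+o(1))\,t.$$
Also $\frac12\langle X,\mathcal P(X)\rangle\le\|XP\|_F^2$ and $\langle X,\mathcal J(X)\rangle\le3\|XP\|_F^2$.

By (1), the terms with $f=g$ have total weight at most $Nn^{-0.05}$. The terms with $f,g$ disjoint have total weight at most $Nn^{-0.55}$. □

**Theorem 4.14.** *Fix $\vartheta,\gamma'>0$ and a round. If a set $\mathbf B$ of at most $b$ vertices is determined by the view, then for large $n$,*
$$\mathbf E\big[|\mathbf B\cap\mathbf K|\cdot\mathbb I[\mathbf K\text{ is }\vartheta\text{-quiet}]\big]\le n^{\gamma'}\cdot\frac{bk}n.$$

Proof: Let $\bar\ell_a$ be the average of $\ell(K)\,\mathbb I[K\text{ is }\vartheta\text{-quiet}]$ over the $k$-sets that contain $a$. Let $\mathbf K_1,\dots,\mathbf K_d$ be independent random such sets. By Theorem 4.13(1) and (7),
$$\mathbf E_0[\bar\ell_a^{\,d}]\le\mathbf E\exp\Big(1+(\vartheta+1)\sum_{i<j}|\mathbf K_i\cap\mathbf K_j|\Big)=O(1).\tag{10}$$
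The last step uses Hölder's inequality and Theorem 1.1. Each overlap is $1$ plus a hypergeometric variable of mean at most $k^2/n=O(1)$, so it has bounded exponential moments.

By Hölder's inequality again, the expectation in the theorem is
$$\frac kn\,\mathbf E_0\sum_{a\in\mathbf B}\bar\ell_a\le\frac kn\,b^{1-1/d}\,O(n^{1/d}).$$
Take $d>1/\gamma'$. □

**Theorem 4.15.** *Let $\vartheta$ and $\vartheta'>\lambda e^\vartheta$ be constants. The probability that $\mathbf K$ is $\vartheta$-quiet after a given round, but not $\vartheta'$-quiet after the next, is at most $n^{-0.03}$ for large $n$.*

Proof: The present view determines the next queries. So it determines the next exceptional set $Q'$ and the next projection $P'$. Let $Y$ be the union of the present classes of size below $n^{0.55}$.

By Theorem 4.14 and Markov's inequality, we lose probability $o(n^{-0.03})$ by assuming that
$$\mathbf K\cap Q'=\emptyset\qquad\text{and}\qquad|\mathbf K\cap Y|\le n^{0.1}.$$
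Then $\beta\|P'1_{\mathbf K\cap Y}\|\le Nn^{-0.1}$.

Fix $\vartheta''$ strictly between $\lambda e^\vartheta$ and $\vartheta'$, and put $u(K):=P'1_{K\setminus Y}$. By Theorem 4.7, it remains to bound the probability of the event
$$\mathcal E:=\{\mathbf K\text{ is }\vartheta\text{-quiet and }\beta^2\|u(\mathbf K)\|^2>\vartheta''\}.$$

Let $t=\lceil\ln^2n\rceil$. For a set $K^-$, let $g(K^-)$ be the unit vector proportional to
$$\Big(|u_a(K^-)|+t\max_b|P'_{ab}|\Big)_a.$$
It depends only on $K^-$ and the present view. The added term has norm at most $Nn^{-0.2}$, and it dominates the effect on $u$ of removing $t$ vertices. So on $\mathcal E$, every $t$-set $T\subseteq\mathbf K$ satisfies
$$g(\mathbf K\setminus T)\ge(1-o(1))\,\frac{|u(\mathbf K)|}{\|u(\mathbf K)\|}.$$

The vector $|u(\mathbf K)|/\|u(\mathbf K)\|$ has entries at most $Nn^{-0.2}$. Its sum over $\mathbf K\setminus Y$ is at least $\|u(\mathbf K)\|$. Let $T$ range over ordered tuples of $t$ distinct vertices. On $\mathcal E$ we get
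$$\sum_{T\subseteq\mathbf K\setminus Y}\ \prod_{a\in T}g_a(\mathbf K\setminus T)\ge\Big((1-o(1))\frac{\sqrt{\vartheta''}}\beta\Big)^t.$$
In particular $\mathcal E$ is empty if $k<t$.

Take expectations and sum over $K^-=K\setminus T$, using $\binom n{k-t}/\binom nk\le(k/(n-k))^t$. Let $\mathbb I_T$ indicate that $T$ avoids $K^-\cup Y$ and that $K^-\cup T$ is $\vartheta$-quiet. Then
$$\mathbf{Pr}[\mathcal E]\le\Big(\frac{(1+o(1))\beta k}{n\sqrt{\vartheta''}}\Big)^t\max_{K^-}\ \mathbf E_0\sum_T\mathbb I_T\,\ell(K^-\cup T)\prod_{a\in T}g_a(K^-).$$

We have $\mathbf E_0\big[\ell(K^-)\sum_T\prod_{a\in T}g_a(K^-)^2\big]\le1$. By Cauchy–Schwarz, Theorem 4.13(2) and (7), the last expectation in the display is at most
$$\Big(\sum_T\mathbf E_0\Big[\mathbb I_T\,\frac{\ell(K^-\cup T)^2}{\ell(K^-)}\Big]\Big)^{1/2}\le\big(ne^{\vartheta+o(1)}\big)^{t/2}.$$
Since $\beta^2k^2/n\le\lambda$, we conclude that
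$$\mathbf{Pr}[\mathcal E]\le\Big((1+o(1))\frac{\lambda e^\vartheta}{\vartheta''}\Big)^{t/2}=n^{-\omega(1)}.\qquad\square$$

Proof: (of the main Theorem 3.1) After the first round, $[n]$ is a single class and $P=J$. So $\beta^2\|P1_{\mathbf K}\|^2\le\lambda$. By Theorem 4.7, $\mathbf K$ is $\lambda$-quiet with overwhelming probability.

If $\lambda<1/e$, apply Theorem 4.15 in every round with $\vartheta=\vartheta'=1$. If the number of rounds is bounded, apply it with the constants $\vartheta_1=\lambda$ and $\vartheta_{i+1}=2\lambda e^{\vartheta_i}$. In both cases there is a constant $\vartheta$ such that $\mathbf K$ is $\vartheta$-quiet at the end, except with probability $O(n^{\delta-0.03})=o(1)$.

Part (i) now follows from Theorem 4.14 with $\gamma'=\gamma/2$.

For part (ii), let $\bar\ell$ be the average of $\ell(K)\,\mathbb I[K\text{ is }\vartheta\text{-quiet}]$ over all $k$-sets. As in (10), $\mathbf E_0[\bar\ell^{\,2}]=O(1)$. Suppose $\mathbb A$ reports a clique with probability $\alpha$ under $\mathcal G(n,p)$. By Cauchy–Schwarz, it does so with probability $O(\sqrt\alpha)+o(1)$ under $\mathcal G(n,p,k)$. So its two error probabilities cannot both tend to zero. □
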